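# Coordinated Action without Shared Information: Regret Exponents and Undecidability for Heterogeneous Bandit Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who pools the observations of heterogeneous bandit agents can assign them to arms with regret $\tilde O(\sqrt T)$. We determine which regret exponents are possible when nothing is pooled. In our model, each agent's mean rewards are known affine functions of finitely many unknown factors, and these means identify the factors on which they depend. The agents share a random seed but cannot communicate. Agents who collide earn nothing and do not notice the collision.

We prove that the set of minimax regret exponents of such teams is exactly $\{0\}\cup[1/2,3/4]\cup\{1\}$. The whole interval is swept out by one sensitivity parameter of a ten-agent team. For teams with rational coefficients, the exponents in the interval are exactly the upper limits of computable rational sequences that lie in it. Finally, no algorithm can tell whether a given rational team has regret $\tilde O(\sqrt T)$ or $\Omega(T)$. Even when every agent can estimate every factor alone, no algorithm can distinguish $\tilde O(\sqrt T)$ from $\Omega(T^{2/3})$.

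## 1 Introduction

Multi-agent bandits describe teams that learn about an environment while dividing it among themselves. Gordon, Rolf and Tambe [7] study teams whose members have different, known sensitivities, and they compare several levels of information sharing experimentally. They suggest two extensions: sensitivities with several dimensions, and agents who may meet on one arm. We adopt both and ask what a team loses when it shares nothing.

The environment is a vector of unknown factors, and each agent–arm pair has a known sensitivity to each factor. We assume that an agent's own mean rewards identify the factors that affect it. An agent may be blind to the remaining factors. The agents agree on a strategy and a random seed in advance, after which each sees only its own samples. Collisions earn nothing and go undetected.

With a planner, every such team has regret $\tilde O(\sqrt T)$ [13]. Identical agents attain that rate without communicating [6]. For a single learner in a finite game, the exponent of the regret is $0$, $1/2$, $2/3$ or $1$, and a finite test says which [2]. One might expect a similar table for heterogeneous teams. We find the full list of exponents and show that no test exists.

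- **Three regimes (Theorem 1).** The minimax regret of a fixed team is zero, linear, or between $\Omega(\sqrt T)$ and $\tilde O(T^{3/4})$.
- **A continuum (Theorem 2).** Every exponent in $[1/2,3/4]$ occurs in one family of teams with 10 agents, 48 arms and 6 factors.
- **Rational teams (Theorem 3).** A number in $[1/2,3/4]$ is the exponent of a team with rational coefficients exactly when it is the upper limit of a computable rational sequence.
- **Undecidability (Theorem 4).** For rational teams of a fixed size, it is undecidable whether sharing improves the exponent. This remains true when no agent is blind to any factor.

Three ideas underlie the constructions. First, an agent who is indifferent between two arms declares a bit by its choice, and the arm it leaves vacant may be needed by someone else. This enforces logical clauses between agents who see different factors. Second, chains of clauses force two isolated agents to follow a computation at ever finer scales. The computation limits how much two further agents can randomize a threshold on which they must agree. Third, we make the cost of measuring a factor proportional to its size, so a matching strategy exists under bandit feedback.

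The constructions use arms whose means are linked through common factors. Theorem 1 covers the scalar sensitivities of [7], but we do not claim Theorems 2–4 for that special case.

## 2 Motivating Domains

Two domains from [7] illustrate the model. Our hard instances are worst cases and are not fitted to either.

**Poaching Prevention.** A foot patrol finds snares, while an aerial patrol finds camps. Each has a yield at each site that depends on a different part of the environment. Patrols without radio contact must choose sites from their own findings, and they may duplicate each other's work without knowing it.

**Test Allocation.** Laboratories with different assays respond to different strains of a disease. If they cannot exchange results, each must decide where to screen from the strains it can detect.

## 3 Related Work

Gordon et al. [7] include a baseline that does not pool rewards, but a planner still keeps its agents on distinct arms. We remove the planner as well. Yang et al. [19] give agents access to different subsets of arms and let them communicate. Many multi-player algorithms send messages through deliberate collisions [4], which undetected collisions rule out.

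Bubeck and Budzinski [5] and Bubeck, Budzinski and Sellke [6] obtain $\tilde O(\sqrt T)$ regret for identical agents with no communication. Liu and Sellke [15] characterize the gap-dependent rates, and we use their collision model. The random thresholds in our upper bound come from [5, §2], where they already lead to a $T^{3/4}$ rate. Our lower bound on the cost of agreement adapts the replicable coin argument of Impagliazzo et al. [11]. Nguyen et al. [17] treat private rewards and hidden actions when the optimal joint action is unique. Asghari et al. [1] give control problems in which a lack of communication forces linear regret.

Bartók et al. [2] and Kirschner et al. [12] classify finite and finite-action linear partial monitoring games. Lattimore [14] obtains every exponent in $[1/2,1]$ from games with infinitely many outcomes. Hanneke and Yang [8] show that bandit learnability of an infinite function class can be independent of set theory. Our instances are finite tables of affine functions, and our undecidability is in the sense of Turing.

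Making two isolated agents hold consecutive configurations of a machine is the method of Pnueli and Rosner [18] in distributed synthesis. Bernstein et al. [3] use related consistency checks. Encoding counters by powers of two is standard for hybrid automata [9]. The form of Theorem 3 is inspired by Hochman and Meyerovitch's characterization of the entropies of multidimensional shifts [10].

## 4 Problem Statement

There are $A$ agents, $N\ge A$ arms and a known horizon $T\ge2$. An unknown vector of factors $\theta$ lies in a known box $\Theta\subset\mathbb R^d$. When agent $a$ pulls arm $n$, it observes an independent Bernoulli sample with mean

$$\mu_{a,n}(\theta)=\mu^0_{a,n}+\langle s_{a,n},\theta\rangle\in[0,1].$$

The intercepts $\mu^0_{a,n}$ and the sensitivities $s_{a,n}\in\mathbb R^d$ are known. Let $V_a$ be the set of factors on which some mean of agent $a$ depends. We assume throughout:

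**(A)** For each agent $a$, the vectors $s_{a,1},\dots,s_{a,N}$ span $\mathbb R^{V_a}$.

A *team* is such a table of means together with $\Theta$. It is *rational* if all these data are rational. The means in [7] are the case $\mu_{a,n}=s_a\theta_n$.

A super-arm $f$ maps agents to arms and need not be injective. Agent $a$ *earns* $\mu_{a,f(a)}(\theta)$ if it is alone on its arm, and zero otherwise. Let $r_f(\theta)$ be the total earned and let $r^\star(\theta)=\max_f r_f(\theta)$. The *gap* of $f$ is $r^\star(\theta)-r_f(\theta)$.

Collisions do not affect observations. Each agent chooses its arm from its own past observations and a public random seed, which contains all the randomness of the strategy. The minimax regret and its *exponent* are

$$R_T^\star=\inf_{\text{strategies}}\ \sup_{\theta\in\Theta}\ \mathbb E\sum_{t=1}^T\big(r^\star(\theta)-r_{f_t}(\theta)\big),\qquad \alpha=\limsup_{T\to\infty}\frac{\ln(1+R^\star_T)}{\ln T}.$$

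The letters $c$ and $C$ denote positive constants that depend only on the team. We write $\Lambda=\ln(2ANT^2)$.

## 5 Round-Commit Algorithm

### 5.1 Agent Allocation Strategy

Rescale the box to $[0,1]^d$ and let $D_K=\{0,1/K,\dots,1\}$. A *local plan* on $D_K$ is a family of maps $\phi_a:D_K^{V_a}\to\{1,\dots,N\}$ such that the super-arm $a\mapsto\phi_a(\theta_{V_a})$ is optimal at every $\theta\in D_K^d$. The algorithm takes a local plan as input.

### 5.2 Algorithm Structure

By (A), an agent can recover $\theta_{V_a}$ from its $N$ means by an affine map. Let $C_0$ bound the Lipschitz constants of these maps in the supremum norm.

1. Draw a public $\xi$ uniformly from $[0,1)$. The *cut points* are $(j-\xi)/K$ for $j\in\mathbb Z$.
2. Each agent cycles through all arms. After $k$ cycles, it applies its affine map to its sample means and obtains an estimate $\hat\theta_{V_a}$.
3. It stops once no interval $\hat\theta_i\pm C_0\sqrt{\Lambda/k}$, for $i\in V_a$, contains a cut point.
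4. It rounds each coordinate to $\lfloor K\hat\theta_i+\xi\rfloor/K$, clipped to $[0,1]$. It then pulls the arm given by $\phi_a$ for all remaining steps.

## 6 Theoretical Results

We use three standard tools.

**Concentration.** Draw $T$ samples for each agent–arm pair in advance. On the *good event*, the average of the first $k$ samples is within $\sqrt{\Lambda/k}$ of its mean, for every pair and every $k\le T$. By Hoeffding's inequality this event has probability at least $1-1/T$. Its complement adds at most $A$ to the regret, so we argue on the good event in all upper bounds.

**Random margins.** If $M\ge0$ satisfies $\mathbb P[M\le u]\le Du$ for all $u>0$, then

$$\mathbb E\min\{T,B/M^2\}\le\int_0^T D\sqrt{B/t}\,dt=2D\sqrt{BT}.\tag{1}$$

**Change of measure.** Consider the seed together with the observations of any set of agents. The chain rule and Pinsker's inequality bound the total variation distance between their laws under $\theta$ and $\theta'$ by

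$$\Bigg(\frac12\sum_{a,n}\mathbb E_\theta[\text{pulls of }n\text{ by }a]\,\frac{(\mu_{a,n}(\theta)-\mu_{a,n}(\theta'))^2}{\mu_{a,n}(\theta')(1-\mu_{a,n}(\theta'))}\Bigg)^{1/2}.\tag{2}$$

The sum runs over those agents and over the pairs whose means differ. The bound also holds conditionally on the seed.

**Theorem 1 (Three Regimes).** *Every team falls in exactly one of the following cases.*

1. *Some super-arm is optimal throughout $\Theta$. Then $R_T^\star=0$.*
2. *No super-arm is optimal throughout $\Theta$, but every $D_K$ has a local plan. Then $c\sqrt T\le R^\star_T\le CT^{3/4}(\ln T)^{1/4}$.*
3. *Some $D_K$ has no local plan. Then $cT\le R_T^\star\le AT$.*

*Proof.* Case 1 is immediate, and it gives a constant local plan on every grid. The cases are therefore disjoint.

For case 3, generate each observation by comparing its mean with an independent uniform variable. Fix these variables, the seed and a time $t$. The arm of agent $a$ is then a function of $\theta_{V_a}$ alone. These functions do not form a local plan, so they give a positive gap at some point of $D_K^d$. There are finitely many points and super-arms, so this gap is at least a constant. Averaging over the grid and the randomness, and summing over $t$, gives $R^\star_T\ge cT$.

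For the upper bound in case 2, run Round-Commit. Let $M$ be the smallest distance from a coordinate of $\theta$ to a cut point. Then $\mathbb P[M\le u]\le 2dKu$. Every agent stops once $2C_0\sqrt{\Lambda/k}<M$, hence by time $C\Lambda/M^2$.

An agent who stops has rounded its factors exactly as the true values would be rounded. Once all agents have stopped, their super-arm is therefore optimal at a point within $1/K$ of $\theta$. By (1), the regret is at most $C(K\sqrt{\Lambda T}+T/K)$. Take $K=\lceil(T/\Lambda)^{1/4}\rceil$.

For the lower bound in case 2, note that $r^\star$ is not affine. If it were, a super-arm optimal at the center would have an affine, nonnegative gap vanishing at an interior point, and would be optimal everywhere. So the convex piecewise affine function $r^\star$ has a kink at some interior point $\theta$, in some direction $v$. Thus there is $\beta>0$ such that, for all small $u>0$,

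$$r^\star(\theta+uv)+r^\star(\theta-uv)-2r^\star(\theta)=\beta u .$$

The gaps of any super-arm at $\theta+uv$ and $\theta-uv$ consequently sum to at least $\beta u$. Near $\theta$, every nonconstant mean is bounded away from $0$ and $1$. For $u=c/\sqrt T$, the distance in (2) is therefore at most $1/2$, and the two regrets sum to at least $\beta uT/2$. ∎

## 7 Construction Setup

We now turn systems of linear inequalities into teams. Proposition 1 shows that violating a clause is costly. Propositions 2 and 3 then bound the regret from below and above.

### 7.1 Programs

A *program* in dimension $m$ consists of a start set $S\subset\mathbb R^m_{>0}$, finitely many step relations $E\subset\mathbb R^m_{>0}\times\mathbb R^m_{>0}$, and possibly a halting set $H\subset\mathbb R^m_{>0}$. Each is described by a finite list of strict affine inequalities $g>0$. Every list includes the positivity of each of its coordinates.

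A *run* of length $L$ and margin $\delta>0$ is a sequence $u^0,\dots,u^L\in(0,1]^m$ with two properties. Every inequality of $S$ holds at $u^0$ with $g\ge\delta$. For each $j<L$, every inequality of some step relation holds at $(u^j,u^{j+1})$ with $g\ge\delta$.

The run *halts* if every inequality of $H$ holds at $u^L$ with $g\ge\delta$. Its *output* is the first coordinate $u^L_1$. Note that $\delta\le u_1^L\le1$.

### 7.2 Clauses

The factors of the team are $x,y\in[0,1]^m$, $z\in[-2,2]$ and $w\in[0,1]$. The agents will declare three bits $B_1,B_2,B_3$, subject to the following clauses. There are two step clauses for each relation $E$.

| Clause | Inequalities | Requirement |
|---|---|---|
| start | $x\in S$ | $B_1=1$ |
| step | $(x,y)\in E$ | $B_1=0$ or $B_2=1$ |
| step | $(y,x)\in E$ | $B_2=0$ or $B_1=1$ |
| halt | $x\in H$ | $B_1=0$ |
| halt | $y\in H$ | $B_2=0$ |
| output | all $x_i>0$, and $z-x_1>0$ | $B_1=0$ or $B_3=1$ |
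| output | all $y_i>0$, and $z-y_1>0$ | $B_2=0$ or $B_3=1$ |
| floor | $-z>0$ | $B_3=0$ |

Number the clauses $1,\dots,J$. Add to clause $j$ the inequalities $w-(j-1)/J>0$ and $j/J-w>0$. Let $G_j(\theta)$ be the minimum of the functions $g$ in its list, and call the clause *active* if $G_j(\theta)>0$. Because of the factor $w$, at most one clause is active.

### 7.3 Agents and Arms

Fix a rational $\kappa\in(0,1/4]$ with $\kappa|g|\le1/2$ on $\Theta$ for every listed $g$. There are six shared arms $Q_{i,b}$, for $i\in\{1,2,3\}$ and $b\in\{0,1\}$, each with mean $1/2$. There is also a *prize* arm with mean $1$. An agent has mean zero on every arm not listed in its row below.

| Agent | Shared arms | Private arms |
|---|---|---|
| reader 1 | $Q_{1,0},Q_{1,1}$ | mean $\frac12-\kappa x_i$ for each $i$ |
| reader 2 | $Q_{2,0},Q_{2,1}$ | mean $\frac12-\kappa y_i$ for each $i$ |
| twin $b\in\{0,1\}$ | prize, $Q_{3,b}$ | mean $\frac18+\frac z{32}$ |
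| checker $j$ | $Q_{i,b}$ for each option "$B_i=b$" in clause $j$ | mean $\frac12-\kappa g$ for each $g$ in clause $j$ |

Each agent's private arms reveal all the factors that affect it, so (A) holds.

Reader $i$ *declares* $B_i=b$ by occupying $Q_{i,1-b}$, which leaves $Q_{i,b}$ vacant. The twins declare $B_3=b$ when twin $b$ is on the prize and the other twin is on $Q_{3,1-b}$. In any other position the bit is undeclared. A clause is *met* if one of its options is declared.

Give each reader a *target* of $1/2$ and the twins a joint target of $3/2$. Give checker $j$ the target $\frac12+\kappa\max\{0,-G_j\}$. None of these targets can be exceeded. They can all be reached together: meet the active clause, if there is one, send its checker to the vacant arm, and put the other checkers on their best private arms.

Hence $r^\star$ is the sum of the targets. The gap of a super-arm is the sum of the nonnegative *shortfalls* from them.

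### 7.4 Regret Bounds

**Proposition 1 (Cost of a Violation).** *If $B_3$ is undeclared, the gap is at least $1/4$. If $G_j(\theta)\ge\delta$ for some $\delta\in(0,1]$ and clause $j$ is not met, the gap is at least $\kappa\delta$.*

*Proof.* Twins who do not declare earn at most $1+3/16$, which proves the first claim.

Now suppose a reader's bit appears in clause $j$ and is undeclared. That reader's factors are all at least $\delta$, so its shortfall is at least $\kappa\delta$. If $B_3$ appears and is undeclared, the first claim applies. Otherwise every shared arm of checker $j$ is occupied by a declaring agent. The checker then earns at most $\frac12-\kappa\delta$. ∎

**Proposition 2 (Lower Bound from a Run).** *Suppose the program has a run of length $L$ and margin $\delta$. Then*

$$R_T^\star\ge c\,\min\Big\{\frac{\delta T}{L+3},\ \frac{\sqrt T}{u^L_1}\Big\}.$$

*If the run halts, then $R_T^\star\ge c\,\delta T/(L+2)$.*

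*Proof.* Fix a strategy with worst-case regret $R$. Probabilities below refer to a uniformly random time step. Put $\delta'=\delta/(2J)$ and $\varepsilon=R/(\kappa\delta' T)$.

Suppose the original inequalities of a clause hold with margin $\delta$. Place $w$ at the center of that clause's interval. All its inequalities then hold with margin $\delta'$. By Proposition 1, the clause is unmet with probability at most $\varepsilon$.

Assign $u^j$ to reader 1 for even $j$ and to reader 2 for odd $j$. Let $\pi_j$ be the probability that this reader declares $1$ when its factors equal $u^j$. This probability does not depend on the other factors, because the reader cannot observe them.

The start clause gives $\pi_0\ge1-\varepsilon$. Each step clause gives $\pi_{j+1}\ge\pi_j-\varepsilon$. Therefore

$$\pi_L\ge1-(L+1)\varepsilon.\tag{3}$$

If the run halts, the halt clause gives $\pi_L\le\varepsilon$. Then $(L+2)\varepsilon\ge1$, which is the second claim.

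For the first claim we may assume $(L+3)\varepsilon\le1/4$. Put $z^+=u_1^L+\delta$ and $z^-=-\delta$. By (3) and the output clause, the twins declare $1$ at $z^+$ with probability at least $1-(L+2)\varepsilon$. By the floor clause, they declare $0$ at $z^-$ with probability at least $1-\varepsilon$. Their behavior depends only on $z$.

Fix the seed and the time step, and let $p(z)$ be the probability that twin 1 pulls the prize. By (2), the function $p$ is $\sqrt T$-Lipschitz. Given the seed, the twins act independently. With probability at least $\min\{p,1-p\}$, either both or neither pull the prize, and $B_3$ is undeclared.

The function $\Psi(v)=\int_0^v\min\{s,1-s\}\,ds$ is $\frac12$-Lipschitz, with $\Psi(0)=0$ and $\Psi(1)=1/4$. Hence

$$\sqrt T\int_{z^-}^{z^+}\min\{p,1-p\}\,dz\ \ge\ \Psi(p(z^+))-\Psi(p(z^-))\ \ge\ \frac14-\frac{1-p(z^+)}2-\frac{p(z^-)}2 .$$

Averaged over the seed and the time step, the right side is at least $\frac14-\frac12(L+3)\varepsilon\ge\frac18$. Since $z^+-z^-\le3u_1^L$, some $z$ leaves $B_3$ undeclared with probability at least $1/(24u_1^L\sqrt T)$. Proposition 1 gives $R\ge\sqrt T/(96u_1^L)$. ∎

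For the upper bound, use the relative distance $\operatorname{dist}(u,v)=\max_i|\ln(u_i/v_i)|$. Given $W\subset\mathbb R^m_{>0}$ and $\epsilon,\eta,\zeta\in(0,1]$, define

$$W^+=\{u\in\mathbb R^m_{>0}:\ \operatorname{dist}(u,W)\le4\eta,\ \ \min_i u_i>\epsilon\}.$$

Call $W$ an *$(\epsilon,\eta,\zeta)$-invariant* if the following hold.

- **(I1)** $S\subseteq W$.
- **(I2)** If $u\in W^+$ and $(u,v)$ lies in a step relation, then $v\in W$.
- **(I3)** If $u\in W^+$, then $u\notin H$ and $u_1\ge\zeta$.

**Proposition 3 (Upper Bound from an Invariant).** *If the program has an $(\epsilon,\eta,\zeta)$-invariant, then*

$$R_T^\star\le C\Big(\epsilon T+\sqrt{\Lambda T}\Big(\frac1\eta+\frac1\zeta\Big)\Big).$$

*Proof.* We describe each agent's rule, bound its shortfall apart from collisions, and then show that no collisions occur.

*Measuring a factor.* Consider a private arm with mean $\frac12-\kappa v$, where $v\ge0$. After $k$ pulls, the estimate $\hat v$ has error at most $\beta_k=\sqrt{\Lambda/k}/\kappa$. To *measure* $v$, pull the arm until $\beta_k\le\eta\hat v/2$.

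At that point $|\ln(v/\hat v)|\le\eta$. The stopping condition holds as soon as $\beta_k\le\eta v/3$. The total shortfall from $1/2$ is therefore at most

$$\kappa v\min\Big\{T,\ 1+\frac{9\Lambda}{(\kappa\eta v)^2}\Big\}\le1+\frac{3\sqrt{\Lambda T}}\eta.\tag{4}$$

This includes measurements that do not finish within the horizon. If $v=0$, the measurement never finishes and costs nothing.

*Readers.* A reader measures its factors in turn, obtaining $\hat u$. From then on it declares $1$ if $\operatorname{dist}(\hat u,W)\le\eta$, and $0$ otherwise. Its shortfall is at most $m$ times (4).

*Twins.* Draw a public threshold $\tau$ uniformly from $(0,\zeta)$. Each twin pulls its private arm until its confidence interval for $z$ excludes $\tau$. It then takes its position in the declaration $B_3=\mathbf 1\{z>\tau\}$. Both twins finish by time $C\Lambda/(z-\tau)^2$. Since $\mathbb P[|z-\tau|\le u]\le2u/\zeta$, equation (1) bounds their expected shortfall by $C\sqrt{\Lambda T}/\zeta$.

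*Checkers.* Checker $j$ runs UCB on its private arms, with index equal to the sample mean plus $\sqrt{\Lambda/k}$ after $k$ pulls. Unpulled arms have infinite index. It continues while the largest index is at least $\frac12-\kappa\epsilon$.

During this phase, the chosen index is at least the checker's target minus $\kappa\epsilon$. It is also at most the chosen mean plus $2\sqrt{\Lambda/k}$. The shortfall in this phase is thus at most $\kappa\epsilon T+C\sqrt{\Lambda T}$.

If the phase ends, then $G_j>\epsilon$. This happens for at most one checker, whose target is then $1/2$. A start or floor checker now moves to its only shared arm.

Any other clause has a first option "$B_i=0$" for a reader $i$, whose factors we call $u$. Its checker measures $u$ on the arms belonging to the positivity inequalities, obtaining $\tilde u$. It then settles on $Q_{i,0}$ if $\operatorname{dist}(\tilde u,W)>3\eta$, and on the arm of the second option otherwise.

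*No collisions.* We check that no reader or twin ever occupies the arm on which the checker settles.

- For the start clause, $x\in W$ by (I1). Reader 1 can only declare $1$.
- For the floor clause, $z<0<\tau$. Twin 0 never occupies $Q_{3,0}$.
- Suppose $\operatorname{dist}(\tilde u,W)>3\eta$. The reader's estimate is within $2\eta$ of $\tilde u$, so the reader can only declare $0$.
- In the remaining case $u\in W^+$. By (I3), the clause is not a halt clause. For a step clause, (I2) puts the other reader's factors in $W$, so that reader can only declare $1$. For an output clause, $z>u_1\ge\zeta>\tau$, so twin 1 never occupies $Q_{3,1}$.

The twins reach the same conclusion, so they do not collide either. Adding the shortfalls completes the proof. ∎

## 8 Results

### 8.1 A Continuum of Exponents

**Theorem 2 (Set of Exponents).** *For each $\lambda\in[1/2,1]$ there is a team with 10 agents, 48 arms and 6 factors such that*

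$$\frac{c\,T^{\alpha(\lambda)}}{(\ln T)^2}\le R_T^\star\le C\,T^{\alpha(\lambda)}(\ln T)^{3/2},\qquad\alpha(\lambda)=1-\frac1{2\log_2(2/\lambda)}.$$

*These teams differ only in two sensitivity coefficients, both equal to $\lambda/6$. The set of exponents of all teams is exactly $\{0\}\cup[1/2,3/4]\cup\{1\}$.*

*Proof.* Use the program with $m=2$, no halting set, and

$$S=\{u_1>\tfrac12,\ u_2<1\},\qquad E=\{(u,v):\ v_1>\lambda u_1,\ v_2<u_2/2\}.$$

It has six clauses, and we may take $\kappa=1/6$. The checkers have 35 private arms, and there are 13 other arms. For any $L\ge1$, the sequence

$$u^j=\Big(\tfrac34\lambda^j\big(1+\tfrac j{3L}\big),\ \ 2^{-j-1}\big(1-\tfrac j{2L}\big)\Big),\qquad 0\le j\le L,$$

is a run with margin $2^{-L}/(4L)$ and output $\lambda^L$.

For an invariant, set $\epsilon=2^{-L}$, $\eta=\ln2/(4L+8)$ and $\zeta=\lambda^L/4$. Let $W$ be the union of the sets

$$W_j=\{u:\ u_1\ge\tfrac12\lambda^je^{-4\eta j},\ \ u_2\le2^{-j}e^{4\eta j}\},\qquad0\le j\le L+1 .$$

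Then $S\subseteq W_0$. A point $u\in W^+$ is within $4\eta$ of some $W_j$, so

$$u_1\ge\tfrac12\lambda^je^{-4\eta(j+1)}\ge\lambda^j/4,\qquad u_2\le2^{-j}e^{4\eta(j+1)}\le2^{1-j}.$$

Since $u_2>\epsilon$, we have $j\le L$. Thus $u_1\ge\zeta$, and every $v$ with $(u,v)\in E$ lies in $W_{j+1}$. Propositions 2 and 3 give

$$c\min\{T2^{-L}/L^2,\ \sqrt T\lambda^{-L}\}\le R_T^\star\le C\big(T2^{-L}+\sqrt{\Lambda T}\,(L+\lambda^{-L})\big).$$

Choose $L=\lceil\log_2T/(2\log_2(2/\lambda))\rceil$. Both $T2^{-L}$ and $\sqrt T\lambda^{-L}$ are then within a constant factor of $T^{\alpha(\lambda)}$.

As $\lambda$ varies, $\alpha(\lambda)$ covers $[1/2,3/4]$. A team with constant means has exponent $0$. Adding $H=S$ to the program gives a halting run, and hence exponent $1$. Theorem 1 excludes every other value. ∎

For example, $\lambda=2/3$ gives a rational team with the irrational exponent $1-1/(2\log_23)\approx0.6845$.

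### 8.2 Counter Machines

A *counter machine* has configurations $k\in\mathbb N^q$, an initial configuration $k^0$, finitely many rules, and possibly a halting guard. A *guard* is a conjunction of conditions $k_i\ge b$ or $k_i\le b$, with constants $b\in\mathbb N$. A rule consists of a guard and an increment $\Delta\in\mathbb Z^q$.

Exactly one guard holds at each configuration of the computation $k^0,k^1,\dots$, and the counters stay nonnegative. Ordinary register machines have this form, with the instruction number stored in one counter.

Suppose a machine never halts and never repeats a configuration. For $h\ge\max_ik_i^0$, let $L(h)$ be the last step before some counter first exceeds $h$. Then $L(h)<(h+1)^q$. Let $\Gamma(h)$ be the largest value of counter 1 up to that step.

**Proposition 4 (Simulation).** *From a counter machine one can compute a rational team, whose size does not depend on $k^0$, with the following properties. If the machine halts, then $R_T^\star\ge cT$. If it never halts and never repeats a configuration, then for every $h\ge\max_ik_i^0$,*

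$$c\min\Big\{\frac{T2^{-h}}{(L(h)+3)^2},\ \sqrt T\,2^{\Gamma(h)}\Big\}\le R^\star_T\le C\Big(T2^{-h}+\sqrt{\Lambda T}\,\big(L(h)+2^{\Gamma(h)}\big)\Big).\tag{5}$$

*Proof.* Put $\nu(b)=2^{-b-1}$. We represent counter $i$ by an interval $(u_i^-,u_i^+)$ around $\nu(k_i)$. Thus $m=2q$, and we take $u_1^+$ as the first coordinate. The program is as follows.

- The start set requires $u_i^-<\nu(k_i^0)<u_i^+$ for all $i$.
- A condition $k_i\ge b$ is translated to $u_i^+<\frac32\nu(b)$. A condition $k_i\le b$ is translated to $u_i^->\frac23\nu(b)$.
- Each rule gives a step relation. It consists of the translated guard on $u$, together with $v_i^+>2^{-\Delta_i}u_i^+$ and $v_i^-<2^{-\Delta_i}u_i^-$ for all $i$.
- The halting set is the translated halting guard.

*Runs.* Suppose all counters in $k^0,\dots,k^L$ are at most $h$. Define

$$u_i^{j,\pm}=\nu(k_i^j)\Big(1\pm\frac{j+1}{4(L+1)}\Big).$$

The start and update inequalities hold with margin at least $\nu(h)/(4(L+1))$. A true condition $k_i^j\ge b$ has margin at least $\frac32\nu(b)-\frac54\nu(k^j_i)\ge\nu(h)/4$. A true condition $k_i^j\le b$ has margin at least $\frac34\nu(k_i^j)-\frac23\nu(b)\ge\nu(h)/12$. All coordinates lie in $[\frac34\nu(h),1]$.

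We obtain a run with margin $\nu(h)/(12(L+1))$ and output at most $2^{-k_1^L}$. If the machine halts at step $L$, the run halts. Otherwise, choose $L\le L(h)$ with $k_1^L=\Gamma(h)$. Proposition 2 gives the lower bound in each case.

*Invariant.* Suppose the machine never halts and never repeats a configuration. Put $L=L(h)$, $\epsilon=2^{-h}$, $\eta=\ln(4/3)/(4L+8)$ and $\zeta=\frac34\nu(\Gamma(h))$. Let $W$ be the union of

$$W_j=\{u:\ u_i^+\ge\nu(k_i^j)e^{-4\eta j}\ \text{ and }\ u_i^-\le\nu(k_i^j)e^{4\eta j}\ \text{ for all }i\},\qquad0\le j\le L+1.$$

Then $S\subseteq W_0$. A point $u\in W^+$ is within $4\eta$ of some $W_j$, and so

$$u_i^+\ge\nu(k_i^j)e^{-4\eta(j+1)}\ge\tfrac34\nu(k_i^j),\qquad u_i^-\le\nu(k_i^j)e^{4\eta(j+1)}\le\tfrac43\nu(k_i^j).\tag{6}$$

Some counter of $k^{L+1}$ exceeds $h$, so $j=L+1$ would force a coordinate of $u$ below $\epsilon$. Hence $j\le L$ and $u_1^+\ge\zeta$.

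By (6), $k_i^j\le b-1$ implies $u_i^+\ge\frac32\nu(b)$. Likewise, $k_i^j\ge b+1$ implies $u_i^-\le\frac23\nu(b)$. A translated guard can therefore hold at $u$ only if the original guard holds at $k^j$.

It follows that $u\notin H$. It also follows that any step from $u$ uses the machine's actual rule, and by (6) that step ends in $W_{j+1}$. So $W$ is an invariant, and Proposition 3 gives the upper bound. ∎

### 8.3 Rational Teams

**Theorem 3 (Exponents of Rational Teams).** *A number is the exponent of a rational team if and only if it lies in $\{0\}\cup[1/2,3/4]\cup\{1\}$ and is the upper limit of a computable sequence of rationals.*

*Proof.* For a given $T$ there are finitely many deterministic strategies, and every strategy is a mixture of them. For a rational team, the regret of each is a computable function of $\theta$ with a computable Lipschitz bound. Restricting $\theta$ to a fine grid gives a finite matrix game whose value is within $1$ of $R_T^\star$. So the exponent is the upper limit of a computable rational sequence. Theorem 1 restricts its range.

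Conversely, the examples with exponents $0$ and $1$ in Theorem 2 can be taken rational. Write any other admissible value as

$$F(\gamma)=1-\frac1{2(1+\gamma)},\qquad\gamma\in[0,1].$$

Clip its defining sequence to $[1/2,3/4]$ and apply $F^{-1}$. This gives computable rationals $\gamma_i\in[0,1]$ with $\limsup\gamma_i=\gamma$.

Build a machine with a *ledger* counter that works in stages $i=1,2,\dots$. Each stage has two parts.

1. Compute the numerator and denominator of $\gamma_i$ by unit increments and decrements, leaving counter 1 unchanged. Add one to the ledger at every step. The final ledger value $h_i$ bounds all counters used so far, apart from the bounded instruction number.
2. Raise counter 1 to $\lfloor\gamma_ih_i\rfloor$ if it is smaller, and finish with the ledger at $h_i$. This needs no counter above $h_i$: use nested loops over $h_i$ and the numerator, and keep a remainder modulo the denominator.

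Every stage ends and the $h_i$ strictly increase. The machine therefore neither halts nor repeats a configuration. For large $h$,

$$\Gamma(h)=\max\{\lfloor\gamma_ih_i\rfloor:\ h_i\le h\},\qquad\text{so}\qquad\limsup_{h\to\infty}\Gamma(h)/h=\gamma .$$

For $\gamma'>\gamma$, take $h=\lceil\log_2T/(2+2\gamma')\rceil$ in (5). Since $L(h)$ is polynomially bounded in $h$, the exponent is at most $F(\gamma')$.

For $0\le\gamma'<\gamma$, and also for $\gamma'=0$, infinitely many $h$ satisfy $\Gamma(h)\ge\gamma'h$. Taking $T=\lceil2^{(2+2\gamma')h}\rceil$ in (5) shows that the exponent is at least $F(\gamma')$. By continuity, it equals $F(\gamma)$. ∎

### 8.4 Undecidability

**Theorem 4 (Undecidability).** *For suitable fixed values of $A$, $N$ and $d$ in each case, no algorithm solves either problem below, even when promised that one of the two alternatives holds.*

1. *Given a rational team, decide whether $R_T^\star=O(\sqrt T(\ln T)^{3/2})$ or $R_T^\star=\Omega(T)$.*
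2. *Given a rational team in which every $V_a$ contains all factors, decide whether $R_T^\star=O(\sqrt T(\ln T)^{3/2})$ or $R^\star_T=\Omega(T^{2/3})$.*

*Proof.* There is a fixed register machine for which it is undecidable whether it halts from a given initial configuration [16]. Add a first counter that stays at zero and another counter that counts steps. If the machine does not halt, it never repeats a configuration, and it has $\Gamma\equiv0$ and $L(h)\le h$. Part 1 follows from Proposition 4 with $h=\lceil\log_2T\rceil+\max_ik_i^0$.

For part 2, modify this team in three ways, decreasing $\kappa$ if necessary.

- Delete the twins, their arms, the factor $z$, and the output and floor clauses.
- Add a factor $\rho\in[0,1]$. Multiply the constant term of every listed inequality by $\rho$, including the inequalities for $w$. Add $\rho>0$ to every clause, and give each reader a private arm with mean $\frac12-\kappa\rho$.
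- For every agent and every factor $\theta_i$, add a private *survey* arm with mean $(1+\theta_i)/8$.

Every $V_a$ now contains all factors. At most one clause is active, and the remaining targets are unchanged. Each survey pull has shortfall at least $1/4$, so the clause bound in Proposition 1 still holds.

Suppose the machine does not halt. Use the strategy of Proposition 3 and ignore the survey arms. Agents measure both $u$ and $\rho$ to relative accuracy $\eta/2$, and work with $u/\rho$ in place of $u$.

If $G_j>\epsilon$, the rescaled factors satisfy the original clause inequalities. The relevant coordinates exceed $\epsilon$, because $\rho\le1$. The invariant in Proposition 4 was verified on the whole positive orthant. The same proof therefore gives regret $O(\sqrt T(\ln T)^{3/2})$.

Suppose the machine halts, and fix a halting run of length $L$ and margin $\delta$. Take the $L+2$ instances used for its start, step and halt clauses in Proposition 2. Multiply all their factors by $\rho=T^{-1/3}$, and give the new factor this value. The margins become $\rho\delta'$, where $\delta'=\delta/(2J)$.

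Fix a strategy with worst-case regret $R$. Two consecutive instances have a reader in common whose means differ only on its survey arms, and there by at most $\rho/8$. That reader makes at most $4R$ survey pulls in expectation. By (2), its probability of declaring $1$ changes by at most $\rho\sqrt R$ between the two instances. The chain leading to (3), followed by the halt clause, now gives

$$1\le(L+2)\Big(\frac R{\kappa\rho\delta'T}+\rho\sqrt R\Big).$$

One of the two terms is at least a constant, and either case implies $R\ge cT^{2/3}$. The size of the team does not depend on $k^0$, so an algorithm for part 2 would decide halting. ∎

## 9 Discussion

For every team in this paper, a planner can run a combinatorial UCB algorithm on the agent–arm pairs and obtain regret $\tilde O(\sqrt T)$ [13]. All exponents above $1/2$ therefore come from the absence of sharing. Theorem 1 shows that linear regret always has a finite certificate, namely a grid with no local plan. Together with Theorem 4, it follows that sublinear regret has no complete system of finite, checkable certificates.

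The results concern fixed teams as $T$ grows, and we make no claim about how the constants scale with the team. The gap between exponents $3/4$ and $1$ uses (A), which lets agents round common factors consistently. We do not know whether that gap persists when agents can identify only linear combinations of their factors.

The teams in Theorems 2 and 3 contain agents who are blind to some factors. We do not determine the set of exponents when no agent is blind, although Theorem 4 shows that the exponent remains uncomputable there. Nor do we settle decidability for unlinked arms, with means $s_{a,n}\theta_n$.

## 10 Conclusion

We studied heterogeneous bandit agents with known affine sensitivities, a shared seed, undetected collisions and no communication. When each agent can identify the factors that affect it, the possible minimax exponents are exactly $\{0\}\cup[1/2,3/4]\cup\{1\}$. A single sensitivity parameter moves the exponent through the whole interval. For rational teams, no algorithm can decide whether pooling observations would improve the exponent.
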